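# The Choice of a Monotone Norm in Epigraphical Convergence

Claude

*Autonomous unpublished manuscript*

Each monotone norm $N$ on the plane defines a distance to epigraphs, hence a Wijsman convergence for functions on a Banach space $X$. We compare these convergences when $X$ is infinite dimensional. For lower semicontinuous functions, one implies another exactly when the dual norms satisfy a relative convexity condition, so that a normalized $N$ is determined by its convergence. For convex functions, only the slope of the unit sphere of $N$ at its top point matters. For quasiconvex functions, all the norms differentiable at $(0,1)$ give the same convergence. The other normalized norms give pairwise distinct ones, provided that $X$ has an infinite dimensional quotient whose dual has finite cotype.

*Keywords :* Monotone norms, epigraphs, Wijsman convergence, relative convexity, quasiconvex functions, Moreau envelopes.

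## 1. Introduction

Let $f$ be a function on a real Banach space $X$. All our functions on $X$ are proper and lower semicontinuous, with values in $\mathbb R\cup\{+\infty\}$. To measure the distance to the epigraph of $f$, one has to choose a norm on $X\times\mathbb R$. Volle [13] proposed the norms $N(\|x\|,|s|)$, where $N$ is a monotone norm on $\mathbb R^2$, that is, a norm which is nondecreasing in each variable on $\mathbb R^2_+$. The distance from $(x,s)$ to the epigraph is then ([13], Proposition 3.1)

$$d_N(x,s;f)=\inf_{u\in X}N\big(\|x-u\|,(f(u)-s)_+\big).\tag{1.1}$$

We say that $(f_n)$ *$N$-converges* to $f$ if $d_N(\cdot\,;f_n)\to d_N(\cdot\,;f)$ pointwise. This is the Wijsman convergence of the epigraphs ([1], [14]).

The first motivation given in [13] is that, in finite dimension, this amounts to epi-convergence, whatever the norm. We ask what happens in infinite dimension : *the norm of $X$ being fixed, for which monotone norms $N,M$ does $N$-convergence imply $M$-convergence ?*

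It is well known that Wijsman convergence depends on the metric. Costantini, Levi and Zieminska [7] gave a general criterion for two metrics to define the same convergence of closed sets. For convex sets, Borwein and Fitzpatrick [4] characterized the norms giving Mosco convergence, and Borwein and Vanderwerff [5] those giving slice convergence ; see also Beer [2]. For functions, one usually fixes the maximum norm on $X\times\mathbb R$, as in [12]. We know of no earlier classification of the convergences attached to the various $N$.

Only the values of $N$ on $\mathbb R^2_+$ enter (1.1), so we assume $N(r,s)=N(|r|,|s|)$. We call $N$ *normalized* if $N(1,0)=N(0,1)=1$. The $\ell^p$ norms $N_p$ are the standard examples. Our answer is expressed through the dual norm $N'$. We set

$$\kappa(N)=\max\{k\ge0:N'(k,1)=N'(0,1)\}.$$

Since $\partial N(0,1)=N(0,1)\big([-\kappa(N),\kappa(N)]\times\{1\}\big)$, this number vanishes exactly when $N$ is differentiable at $(0,1)$. We write $N\succeq M$ if

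$$M'(k,1)=\Psi\big(N'(k,1)\big)\quad\text{for all }k\ge0,$$

for some convex function $\Psi$ on $[N'(0,1),+\infty[$. This is the relative convexity used by Hardy, Littlewood and Pólya [11] to compare means.

From now on $X$ is infinite dimensional. We prove that $N$-convergence implies $M$-convergence

a) for lower semicontinuous functions, if and only if $N\succeq M$ (section 3) ;

b) for convex functions, if and only if $\kappa(N)\le\kappa(M)$ (section 4) ;

c) for quasiconvex functions, if $\kappa(N)=0$ or $N\succeq M$, and only in these cases when $X$ has an infinite dimensional quotient whose dual has finite cotype (section 5).

The last assumption holds in uniformly convex spaces, in $c_0$, in $C(K)$ and in $L^p(\mu)$ for $1\le p\le\infty$. We do not know whether it can be removed.

Thus quasiconvex functions behave like convex ones when $N$ is differentiable at $(0,1)$ and, in these spaces, like arbitrary ones when it is not. We also find the norms which force the convergence of Moreau envelopes. The examples at the end show that the convergences given by $N_p$, $1\le p<\infty$, are pairwise incomparable.

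## 2. Kernels and caps of a monotone norm

A *kernel* is a lower semicontinuous, convex, nondecreasing function $\eta:\mathbb R_+\to[0,+\infty]$ such that $\eta(0)=0$, $b:=\sup\operatorname{dom}\eta>0$, and $\eta(\rho)/\rho\to+\infty$ at infinity. We extend it by $+\infty$ on the negative axis, and we denote its Fenchel conjugate by $\eta^*$. In the half-plane $\Pi=\mathbb R_+\times\mathbb R$ we consider the set

$$V(\eta)=\{(\rho,t)\in\Pi:\rho<b,\ t+\eta(\rho)<0\}.$$

Given $N$, put $a=1/N(1,0)$ and $\varphi(\rho)=\max\{s:N(\rho,s)\le1\}$ for $0\le\rho\le a$. The *kernel of $N$* is the function $\theta$ equal to $\varphi(0)-\varphi$ on $[0,a]$ and to $+\infty$ elsewhere. It is continuous on $[0,a]$, and

$$\theta^*(k)=N'(k,1)-N'(0,1),\qquad k\ge0.$$

Hence $\kappa:=\kappa(N)=\theta'_+(0)$. The function $\theta^*$ vanishes on $]-\infty,\kappa]$ and is an increasing bijection from $[\kappa,+\infty[$ onto $\mathbb R_+$. The dilates $\theta_r(\rho)=r\theta(\rho/r)$, $r>0$, satisfy

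$$\theta_r(\rho)-\theta_r(\rho')\ge\kappa(\rho-\rho')\quad(0\le\rho'\le\rho\le ra),\qquad\lim_{r\to\infty}\theta_r(\rho)=\kappa\rho.\tag{2.1}$$

An *$N$-cap* is a set

$$U(r,c)=\{(\rho,t)\in\Pi:\rho<ra,\ t+\theta_r(\rho)<c\}=\{(\rho,t)\in\Pi:N(\rho,(t-s)_+)<r\},\tag{2.2}$$

where $r>0$ and $c=s+r\varphi(0)\in\mathbb R$. It is convex, open in $\Pi$, and a lower set for the product order. The $N$-caps are the images of $V(\theta)$ under the maps $(\rho,t)\mapsto(r\rho,c+rt)$, and

$$\sup\{t+k\rho:(\rho,t)\in U(r,c)\}=c+r\theta^*(k),\qquad k\ge0,\tag{2.3}$$

the supremum not being attained. For points of $\Pi$, $z<z'$ means strict inequality in both coordinates.

**Lemma 2.1.** *For $k>\kappa$ and $\gamma\in\mathbb R$, the set $\{(\rho,t)\in\Pi:t+k\rho<\gamma\}$ is a union of $N$-caps.*

**Proof.** Let $t+k\rho<\gamma$, and take $\rho'>\rho$ with $t+k\rho'<\gamma$. Choose $\sigma\in\partial\theta^*(k)$, so that $0<\sigma\le a$. Put $r=\rho'/\sigma$ and $c=\gamma-r\theta^*(k)$. By (2.3), $U(r,c)$ lies in the given set. It contains $(\rho,t)$, because $\rho<ra$ and $t+\theta_r(\rho')=t+k\rho'-r\theta^*(k)<c$. □

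The next lemma gives the geometrical meaning of relative convexity.

**Lemma 2.2.** *For a kernel $\eta$, the following are equivalent :*

(i) *$\eta^*=\Psi\circ\theta^*$ on $\mathbb R_+$ for some convex function $\Psi$ on $\mathbb R_+$ ;*

(ii) *$V(\eta)$ is a union of $N$-caps ;*

(iii) *for each $z\in V(\eta)$ and each bounded, nonincreasing, Lipschitz function $F\ge-\eta$ on $\mathbb R_+$, some $N$-cap contains $z$ and lies in $\{t<F(\rho)\}$.*

**Proof.** (i) ⇒ (ii). Necessarily $\Psi$ is nondecreasing and $\Psi(0)=0$. Extended by $0$ on the negative axis, it remains convex, and $\eta^*=\Psi\circ\theta^*$ on $\mathbb R$.

Let $(\rho,t)\in V(\eta)$. Choose $\rho'\in\,]\rho,b[$ with $t+\eta(\rho')<0$, and $k\in\partial\eta(\rho')$. Then $\rho'\in\partial\eta^*(k)$. By the chain rule for one-sided derivatives, $\rho'=r\sigma$ with $r\in\partial\Psi(\theta^*(k))$ and $\sigma\in\partial\theta^*(k)$, both positive.

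Put $c=\eta^*(k)-r\theta^*(k)$. Then $\eta^*\ge c+r\theta^*$, so $\eta\le\theta_r-c$ and $U(r,c)\subset V(\eta)$. Moreover $\rho<\rho'\le ra$ and

$$\theta_r(\rho')-c=k\rho'-r\theta^*(k)-c=\eta(\rho').$$

Therefore $(\rho,t)\in U(r,c)$.

(ii) ⇒ (i). If $V(\eta)=\bigcup_iU(r_i,c_i)$, then (2.3) gives $\eta^*=\sup_i(c_i+r_i\theta^*)$ on $\mathbb R_+$.

(ii) ⇒ (iii) is clear.

(iii) ⇒ (ii). The functions

$$F_j(\rho)=-\min\Big\{j,\ \inf_{\rho'\ge0}\big(\eta(\rho')+j|\rho-\rho'|\big)\Big\}$$

are admissible in (iii), and they decrease to $-\eta$. Given $z\in V(\eta)$, take $z'=(\rho',t')\in V(\eta)$ with $z<z'$, and caps $U(r_j,c_j)\subset\{t<F_j(\rho)\}$ containing $z'$. Then $t'<c_j\le0$, $r_j>\rho'/a>0$, and $c_j-\theta_{r_j}\le F_j$ on $[0,r_ja[$.

If $(r_j)$ were unbounded, (2.1) would give $\eta(\rho)\le\kappa\rho-t'$ for all $\rho\ge0$, which is impossible for a kernel. So a subsequence of $(r_j,c_j)$ tends to some $(r,c)$ with $r>0$. In the limit, $c-\theta_r\le-\eta$ on $[0,ra[$, $\rho'\le ra$, and $t'+\theta_r(\rho')\le c$. Hence $z\in U(r,c)\subset V(\eta)$. □

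When $\eta$ is the kernel of $M$, condition (i) means $N\succeq M$. In section 5 we shall need to localize its failure.

**Lemma 2.3.** *Assume that $\kappa(N)\le\kappa(M)$ and $N\not\succeq M$, and let $\eta$ be the kernel of $M$. There exist $\kappa<k_1<k<k_2$ such that $\sigma_0=(\theta^*)'_+(k)$ and $\rho_0=(\eta^*)'_+(k)$ are positive, and such that the nonnegative functions*

$$A_\sigma(j)=\theta^*(j)+\theta(\sigma)-j\sigma\quad(0\le\sigma\le a),\qquad B(j)=\eta^*(j)+\eta(\rho_0)-j\rho_0$$

*satisfy*

$$\sigma_0B(j)<\rho_0A_{\sigma_0}(j)\qquad\text{for }k_1\le j<k.\tag{2.4}$$

*Moreover $\theta'_-(\sigma_0)=k$.*

**Proof.** As $\kappa(N)\le\kappa(M)$, we have $\eta^*=\Psi\circ\theta^*$ with $\Psi$ continuous and nondecreasing. Not being convex, $\Psi$ rises above one of its chords over a compact interval of $]0,+\infty[$. The slope $r_0$ of this chord is positive. On the corresponding interval $[k_1,k_2]\subset\,]\kappa,+\infty[$, the maximum of $\eta^*-r_0\theta^*$ is attained at interior points only. Let $k$ be the smallest maximizer.

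We have $\sigma_0>0$ since $k>\kappa$, and $\rho_0\le r_0\sigma_0$ by maximality. For $k_1\le j<k$,

$$\eta^*(k)-\eta^*(j)>r_0\big(\theta^*(k)-\theta^*(j)\big)\ge\frac{\rho_0}{\sigma_0}\big(\theta^*(k)-\theta^*(j)\big).$$

This gives $\rho_0>0$ and, since $A_{\sigma_0}(k)=B(k)=0$, it gives (2.4). Finally, $\partial\theta(\sigma_0)$ is the zero set of $A_{\sigma_0}$. This interval contains $k$ and no point of $[k_1,k[$, so its left end is $k$. □

## 3. Lower semicontinuous functions : a reduction to the plane

To a function $f$ and a point $x\in X$ we attach the upper subset of $\Pi$

$$P_xf=\{(\rho,t):\exists u\in X,\ \|u-x\|\le\rho,\ f(u)\le t\}.$$

We denote by $\operatorname{Ls}P_xf_n$ the set of limits of sequences $z_i\in P_xf_{n_i}$ with $n_i\to\infty$. A cap, being open, meets this set if and only if one of its points belongs to infinitely many of the upper sets $P_xf_n$.

The following criterion is of the usual hit-and-miss type. For $N_\infty$, compare [12], Proposition 3.2.

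**Proposition 3.1.** *The sequence $(f_n)$ $N$-converges to $f$ if and only if both conditions below hold :*

$(R)$ *each $x\in\operatorname{dom}f$ is the limit of a sequence $(x_n)$ with $\limsup f_n(x_n)\le f(x)$ ;*

$(C_N)$ *for each $x\in X$, every $N$-cap which misses $P_xf$ misses $\operatorname{Ls}P_xf_n$.*

**Proof.** Condition $(R)$ says that $d_N(\cdot\,;f_n)\to0$ on the epigraph of $f$. By the triangle inequality, this amounts to $\limsup d_N(\cdot\,;f_n)\le d_N(\cdot\,;f)$.

By (1.1), the cap (2.2) misses $P_xf$ if and only if $d_N(x,s;f)\ge r$. It meets $\operatorname{Ls}P_xf_n$ if and only if $\liminf d_N(x,s;f_n)<r$. For the last equivalence, replace the ordinates $t$ by $\max(t,s)$, which makes the points involved bounded. So $(C_N)$ amounts to $\liminf d_N(\cdot\,;f_n)\ge d_N(\cdot\,;f)$. □

The Josefson–Nissenzweig theorem ([8], Chapter XII) states that the dual of any infinite dimensional Banach space contains a weak\* null sequence $(y_n)$ of unit vectors. Such sequences are a standard means of separating notions of convergence (see e.g. [6]). Choosing unit vectors $e_n\in X$ with $y_n(e_n)\to1$, we get

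$$\liminf_n\|\rho e_n-x\|\ge\rho\qquad(x\in X,\ \rho\ge0).\tag{3.1}$$

**Proposition 3.2.** *Let $\eta$ be a kernel for which the conditions of Lemma 2.2 fail. There is a uniformly bounded, equi-Lipschitz sequence $(f_n)$ which $N$-converges to a function $f$, and such that $V(\eta)$ misses $P_0f$ but contains a point common to all the $P_0f_n$.*

**Proof.** Let $z=(\rho_1,t_1)$ and $F$ violate (iii). Choose $(\rho_2,t_2)>z$ in $V(\eta)$, and $L>0$ with $t_2+L(\rho_2-\rho_1)\ge\sup F$. Define

$$f(u)=F(\|u\|),\qquad f_n(u)=\min\{f(u),\ t_2+L\|u-\rho_2e_n\|\}.$$

Then $V(\eta)$ misses $P_0f$, and $(\rho_2,t_2)\in P_0f_n$ for all $n$. Condition $(R)$ holds since $f_n\le f$.

Suppose that an $N$-cap $U$ misses $P_xf$ and contains a point $(\rho,t)$ of infinitely many $P_xf_n$. For these $n$, take $u_n$ with $\|u_n-x\|\le\rho$ and $f_n(u_n)\le t$. Since $f(u_n)>t$, we have

$$t_2+L\|u_n-\rho_2e_n\|\le t<\sup F.$$

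Thus $t\ge t_2$ and $\|u_n-\rho_2e_n\|\le\rho_2-\rho_1$. By (3.1), $\rho\ge\rho_1$, and so $z\in U$.

On the other hand, every closed ball of radius $\rho'$ contains a point of norm at least $\rho'$. Hence $P_xf$ contains the epigraph of $F$, and $U$ lies strictly below the graph of $F$. This contradicts the choice of $z$ and $F$. So $(C_N)$ holds. □

**Theorem 3.3.** *$N$-convergence implies $M$-convergence if and only if $N\succeq M$. When $N\not\succeq M$, the implication already fails for a uniformly bounded, equi-Lipschitz sequence.*

**Proof.** Let $\eta$ be the kernel of $M$. If $N\succeq M$, then $V(\eta)$ is a union of $N$-caps by Lemma 2.2. By dilation and translation, so is every $M$-cap. Hence $(C_N)$ implies $(C_M)$. If $N\not\succeq M$, the sequence of Proposition 3.2 violates $(C_M)$. □

**Corollary 3.4.** *Two monotone norms give the same convergence if and only if their kernels are dilates of each other. Two normalized monotone norms give the same convergence only if they are equal.*

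**Proof.** The relations $N\succeq M$ and $M\succeq N$ mean that $\eta^*=\Psi\circ\theta^*$, where $\Psi$ is an increasing convex bijection of $\mathbb R_+$ with a convex inverse. Equivalently, $\eta^*=r\theta^*$ for some $r>0$, that is, $\eta=\theta_r$. For normalized norms, both kernels have domain $[0,1]$ and $N'(0,1)=M'(0,1)=1$. Hence $r=1$ and $N'=M'$. □

The same tools apply to the Moreau envelopes of order $p$,

$$(f\,\square\,\lambda\|\cdot\|^p)(x)=\inf_{u\in X}\{f(u)+\lambda\|x-u\|^p\}.$$

**Corollary 3.5.** *Let $\lambda>0$, $1<p<\infty$ and $1/p+1/q=1$. The $N$-convergence of nonnegative functions $f_n$ to $f$ always implies the pointwise convergence of $f_n\square\lambda\|\cdot\|^p$ to $f\square\lambda\|\cdot\|^p$ if and only if $\tau\mapsto N'(\tau^{1/q},1)$ is concave on $\mathbb R_+$.*

**Proof.** For $\eta(\rho)=\lambda\rho^p$, the conjugate $\eta^*(k)$ is a positive multiple of $k^q$ on $\mathbb R_+$. Passing to inverse functions, we see that the stated concavity is condition (i) of Lemma 2.2.

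Assume that it holds, and let $c$ be the value of the envelope of $f$ at $x$. By $(R)$, the upper limit of the envelopes of the $f_n$ at $x$ is at most $c$. Suppose that the lower limit is less than $c$. As $f_n\ge0$, approximate minimizers give a bounded sequence in $\Pi$, hence a point of $\operatorname{Ls}P_xf_n$ in $\{t+\eta(\rho)<c\}$. This set misses $P_xf$ and is a union of $N$-caps, which contradicts $(C_N)$.

If the condition fails, Proposition 3.2 gives a counterexample at $x=0$, after adding a constant to all the functions. □

## 4. Convex functions

When $f$ is convex, so is $P_xf$, and caps can be replaced by half-planes. These are described by the Lipschitz regularizations

$$L_kf(x)=\inf_{u\in X}\{f(u)+k\|x-u\|\}=\inf\{t+k\rho:(\rho,t)\in P_xf\},$$

whose connection with the convergence of convex functions was studied by Beer [3].

**Lemma 4.1.** *If $f$ is convex, the union of the $N$-caps which miss $P_xf$ is*

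$$\bigcup_{k>\kappa(N)}\{(\rho,t)\in\Pi:t+k\rho<L_kf(x)\}.$$

**Proof.** One inclusion follows from Lemma 2.1. Conversely, let $U=U(r,c)$ miss $P_xf$, and let $(\rho_1,t_1)\in U$. By separation, there are $(k,l)\ne(0,0)$ and $\gamma$ such that $k\rho+lt\le\gamma$ on $U$ and $k\rho+lt\ge\gamma$ on $P_xf$. As $P_xf$ is an upper set, $k,l\ge0$. As $U$ is open in $\Pi$, $k\rho_1+lt_1<\gamma$.

Suppose $l=0$. Since $f$ has a continuous affine minorant, $t+k_0\rho\ge\gamma_0$ on $P_xf$ for some $k_0\ge0$ and $\gamma_0\in\mathbb R$. For large $m$, the number $k'=k_0+mk$ exceeds $\kappa$, and

$$t_1+k'\rho_1<\gamma_0+m\gamma\le L_{k'}f(x).$$

Otherwise we may take $l=1$. If $k>\kappa$, we are done. If $k\le\kappa$, then (2.1) and (2.3) give $t_1+\kappa\rho_1<c\le\gamma$. So $t_1+k'\rho_1<\gamma\le L_{k'}f(x)$ for $k'>\kappa$ close to $\kappa$. □

**Theorem 4.2.** *If $\kappa(N)\le\kappa(M)$, every sequence which $N$-converges to a convex function also $M$-converges to it. If $\kappa(N)>\kappa(M)$, some sequence of continuous linear forms $N$-converges to $0$ but does not $M$-converge to $0$.*

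**Proof.** The first assertion follows from Proposition 3.1 and Lemma 4.1.

For the second, take $f_n=\kappa y_n$, where $\kappa=\kappa(N)$ and $(y_n)$ is a weak\* null sequence of unit vectors, and take $f=0$. Condition $(R)$ is clear, and $L_kf=0$. On $P_xf_n$ we have $t+\kappa\rho\ge\kappa y_n(x)$, so $t+\kappa\rho\ge0$ on $\operatorname{Ls}P_xf_n$. By Lemma 4.1, $(C_N)$ holds. But the point $(1,-\kappa)$ of $\operatorname{Ls}P_0f_n$ satisfies $t+k\rho<0$ for $\kappa(M)<k<\kappa$. So $(C_M)$ fails. □

## 5. An intermediate class : quasiconvex functions

A function is quasiconvex if its level sets $\{f\le t\}$ are convex. The set $P_xf$ is then no longer convex in general. When $\kappa(N)=0$, a differentiation argument takes the place of separation.

**Theorem 5.1.** *Assume $\kappa(N)=0$. If quasiconvex functions $f_n$ $N$-converge to $f$, they $M$-converge to $f$ for every monotone norm $M$.*

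**Proof.** Since $N_\infty'(k,1)=k+1$, we have $N_\infty\succeq M$. It is therefore enough to prove $(C_{N_\infty})$. The $N_\infty$-caps are the sets $\{\rho<R,\ t<T\}$.

Suppose that the condition fails. After a translation in $X$ and a passage to a subsequence, there are $\rho<R$, $t<T$ and points $u_n$ with $\|u_n\|\le\rho$ and $f_n(u_n)\le t$, while

$$D(\tau):=\operatorname{dist}(0,\{f\le\tau\})\ge R\qquad\text{for }\tau<T.$$

If $D(\tau)=+\infty$ for some $\tau\in\,]t,T[$, the caps $U(r,\tau)$ miss $P_0f$. By (2.1) they contain $(\rho,t)$ for large $r$, which contradicts $(C_N)$.

So $D$ is finite and nonincreasing on $]t,T[$. By Lebesgue's theorem it is differentiable at some $\tau$ in this interval. Put $K=-D'(\tau)\ge0$, and choose $\varepsilon>0$ with $\rho<D(\tau)-2\varepsilon$. There is an $N$-cap $U=U(r,c)$ such that

$$(\rho,0)\in U\subset\{(\sigma,s):\sigma+Ks<D(\tau)-2\varepsilon\}.$$

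For $K>0$ this is Lemma 2.1, because $1/K>\kappa(N)$. For $K=0$, take $ra=D(\tau)-2\varepsilon$ and $c$ large. By (2.2), each point of $U$ is majorized by a point of $U$ whose ordinate lies in $I=[c-r\varphi(0),c]$.

Fix $\lambda\in\,]0,1[$ so small that $D(\tau+\lambda s)\ge D(\tau)-\lambda Ks-\lambda\varepsilon$ for all $s\in I$. Choose $z$ with $f(z)\le\tau$ and $\|z\|\le D(\tau)+\lambda\varepsilon$, and put $x=(1-\lambda)z$. If $s\in I$ and $f(u)\le\tau+\lambda s$, then

$$\|u-x\|\ge D(\tau+\lambda s)-\|x\|\ge\lambda\big(D(\tau)-Ks-2\varepsilon\big).$$

Hence the $N$-cap $\{(\lambda\sigma,\tau+\lambda s):(\sigma,s)\in U\}$ misses $P_xf$. It contains $(\lambda\rho,\tau)$.

By $(R)$ there are $z_n\to z$ with $\limsup f_n(z_n)\le\tau$. The points $v_n=(1-\lambda)z_n+\lambda u_n$ satisfy $\limsup\|v_n-x\|\le\lambda\rho$ and, by quasiconvexity, $\limsup f_n(v_n)\le\tau$. Thus $(\lambda\rho,\tau)\in\operatorname{Ls}P_xf_n$, which contradicts $(C_N)$. □

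To treat the case $\kappa(N)>0$, we need slices of the unit ball whose lack of compactness is large compared with their depth. For $\nu\ge0$, let

$$\chi(\nu)=\sup\ \limsup_n y_n(v_n).$$

The supremum is taken over all unit vectors $y\in X^*$, all weak\* null sequences $(y_n)$ in the dual unit ball, and all sequences $(v_n)$ with $\|v_n\|\le1$ and $y(v_n)\ge1-\nu$. The function $\chi$ is nondecreasing, with values in $[0,1]$. It is akin to the inverse of the modulus of noncompact convexity [10]. We shall use the condition

$$\sup_{\nu>0}\nu^{-\beta}\chi(\nu)=+\infty\quad\text{for some }\beta\in\,]0,1[.\tag{S}$$

The proof of the next lemma uses the familiar iteration which turns a smoothness estimate into an upper $\ell^p$ estimate. All we need about cotype $q<\infty$ is that it gives $\max_\pm\|\sum_{i\le m}\pm z_i\|\ge c\,m^{1/q}$ for unit vectors $z_i$, with a fixed $c>0$.

**Lemma 5.2.** *If $X$ has an infinite dimensional quotient $Q$ whose dual has finite cotype $q$, then (S) holds.*

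**Proof.** Suppose not. Take $p>q$, $\beta=1-1/p$, and $C$ such that $\chi(\nu)\le C\nu^\beta$ for all $\nu>0$. Let $(y_n)$ be a weak\* null sequence of unit vectors of $Q^*\subset X^*$.

Let $\|y\|=1$ and $0<\tau\le1$. Evaluate $y\pm\tau y_n$ at almost norming vectors $v_n$, and pass to subsequences along which $y(v_n)$ has a limit $1-\nu$. This gives

$$\limsup_n\|y\pm\tau y_n\|\le\sup_{\nu\ge0}\,(1-\nu+C\tau\nu^\beta)=1+C_1\tau^p.$$

By homogeneity, there is $C_2\ge2^p$ such that $\limsup_n\|y\pm y_n\|^p\le\|y\|^p+C_2$ whenever $\|y\|\ge1$. The same inequality is trivial for $\|y\|<1$. We can thus choose $n_1<n_2<\cdots$ inductively so that $\|\sum_{i\le m}\pm y_{n_i}\|^p\le(C_2+1)m$ for all $m$ and all signs. As $p>q$, this is a contradiction. □

The duals of uniformly convex spaces, of $c_0$, of $C(K)$ and of $L^p(\mu)$, $1<p\le\infty$, have finite cotype (see [9]). An infinite dimensional $L^1(\mu)$ has $\ell^1$, hence $\ell^2$, as a quotient. So the lemma applies to all these spaces.

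**Theorem 5.3.** *Assume that $X$ satisfies (S). Then $N$-convergence implies $M$-convergence for quasiconvex functions if and only if $\kappa(N)=0$ or $N\succeq M$.*

**Proof.** Sufficiency follows from Theorems 3.3 and 5.1. Assume now that $\kappa=\kappa(N)>0$ and $N\not\succeq M$. By Theorem 4.2 we may suppose $\kappa\le\kappa(M)$, and we use the notation of Lemma 2.3.

The limit function will depend on a single linear form. It will follow the boundary of an $M$-cap, except on a short and almost flat step. We shall lower it at a sequence of points taken in a thin slice, in such a way that the $M$-cap detects the change and no $N$-cap does. The construction depends on a large integer $m$, and $o(1)$ refers to $m\to\infty$.

*Step 1 : the slice.* Let $\beta$ be as in (S). Choose $\nu\ge1/m$ such that

$$\nu^{-\beta}\chi(\nu)\ge(1-1/m)\sup_{\nu'\ge1/m}(\nu')^{-\beta}\chi(\nu').$$

Then $\nu\to0$, $\chi(\nu)/\nu\to\infty$ and, uniformly in $\nu'\ge0$,

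$$\chi(\nu')\le(1+o(1))\,\chi(\nu)\max(1,\nu'/\nu)^\beta.$$

Put $h=\rho_0(\nu+\nu^2)$. By the definition of $\chi$, there are a unit vector $y\in X^*$, a weak\* null sequence $(y_n)$ in the dual unit ball, and points $x_n$ such that

$$\|x_n\|\le\rho_0(1-\nu^2),\qquad y(x_n)\ge\rho_0-h,\qquad\lim_ny_n(x_n)=s=(1+o(1))\rho_0\chi(\nu).$$

We have $h/s\to0$ and, uniformly in $\alpha>0$ and $h'\ge0$,

$$\frac{\alpha\,\chi(h'/\alpha)}{s}\le(1+o(1))\max\Big\{\frac\alpha{\rho_0},\ \Big(\frac\alpha{\rho_0}\Big)^{1-\beta}\Big(\frac{h'}h\Big)^\beta\Big\}.\tag{5.1}$$

*Step 2 : the functions.* Let

$$G(z)=\min_{k_1\le j\le k_2}\{B(j)-jz\},\qquad z\in\mathbb R.$$

The slopes of $G$ lie in $[-k_2,-k_1]$, and we have $G(0)=0$ and $G(z)\le-kz$. By Fenchel's inequality, $G(\rho-\rho_0)\ge\eta(\rho_0)-\eta(\rho)$. Put

$$t_1=G(-h),\quad t_0=-h^2,\quad d=t_1-t_0\le kh+h^2,\quad\varepsilon=\sqrt h,\quad\delta=d/\varepsilon.$$

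Then $\varepsilon$, $\delta$ and $d/s$ tend to $0$. We take $m$ so large that $\varepsilon+d/s<\kappa$. Define

$$F(z)=\begin{cases}G(z)&\text{if }z\le-h,\\ t_1-\varepsilon(z+h)&\text{if }-h\le z\le\delta-h,\\ G(z-\delta)-d&\text{if }z\ge\delta-h.\end{cases}$$

This function is Lipschitz. Since $\varepsilon<k_1$, its slopes are at most $-\varepsilon$, and

$$G\le F\le G+k_2\delta.\tag{5.2}$$

The function $f(u)=F(y(u)-\rho_0)$ is continuous and quasiconvex. Let $C_t=\{f\le t\}$ and

$$C^n_t=\begin{cases}C_t\cap\ker y_n&\text{if }t<t_0,\\ \overline{\operatorname{co}}\big((C_t\cap\ker y_n)\cup\{x_n\}\big)&\text{if }t_0\le t<t_1,\\ C_t&\text{if }t\ge t_1.\end{cases}$$

As $x_n\in C_{t_1}$, these closed convex sets increase with $t$. Hence $f_n(u)=\inf\{t:u\in C_t^n\}$ is lower semicontinuous and quasiconvex. It is finite, since it lies between $\min(f,t_0)$ and $\max(f,t_1)$.

We have $f_n\le f$ on $\ker y_n$. Each $u\in X$ is the limit of the points $u-\frac{y_n(u)}{y_n(x_n)}x_n$ of $\ker y_n$. So $(R)$ holds.

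Since $f(u)\ge G(\|u\|-\rho_0)\ge\eta(\rho_0)-\eta(\|u\|)$, the $M$-cap $V(\eta)+(0,\eta(\rho_0))$ misses $P_0f$. It contains the point $(\rho_0(1-\nu^2),t_0)$, which lies in every $P_0f_n$. So $(f_n)$ does not $M$-converge to $f$.

It remains to prove that $(C_N)$ holds for large $m$. We suppose that it fails for infinitely many $m$, and we keep only those.

*Step 3 : estimates for a cap which violates $(C_N)$.* There are $x\in X$ and a cap $U=U(r,c)$ which misses $P_xf$ and contains a point of infinitely many $P_xf_n$. Increasing both coordinates of this point slightly, we get $(\alpha,t)\in U$ and, for infinitely many $n$, points $u_n\in C^n_t$ with $\|u_n-x\|<\alpha$. As $u_n\notin C_t$, we have $t_0\le t<t_1$. After a small perturbation and a passage to a subsequence,

$$u_n=(1-\lambda_n)x_n+\lambda_np_n,\qquad p_n\in C_t\cap\ker y_n,\qquad\lambda_n\in[0,1],\quad\lambda_n\to\lambda.$$

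Put $\xi=y(x)-\rho_0$ and $h'=\xi+\alpha+h$. From $p_n\in C_t$ we get $y(p_n)-\rho_0\ge-h+(t_1-t)/\varepsilon$. Consequently

$$\alpha\ge y(u_n-x)\ge\alpha-h'+\lambda_n(t_1-t)/\varepsilon.$$

In particular $h'\ge0$. Moreover $y_n(u_n-x)\to(1-\lambda)s$. By the definition of $\chi$, we obtain

$$\lambda(t_1-t)\le\varepsilon h',\qquad(1-\lambda)s\le\alpha\,\chi(h'/\alpha)\le\alpha.\tag{5.3}$$

The infimum of $f$ on the ball of centre $x$ and radius $\rho$ is $F(\xi+\rho)$. Since $U$ misses $P_xf$ and $c>t+\theta_r(\alpha)$, it follows that

$$t+\theta_r(\alpha)-\theta_r(\rho)\le F(\xi+\rho),\qquad0\le\rho\le ra.\tag{5.4}$$

Suppose $h'\ge\alpha$, that is, $\xi\ge-h$. Taking $\rho=0$ in (5.4) and using (2.1), we find $t+\kappa\alpha\le t_1-\varepsilon(h'-\alpha)$. By (5.3),

$$(\kappa-\varepsilon)\alpha\le(1-\lambda)(t_1-t)\le\alpha d/s,$$

which contradicts the choice of $m$. So $h'<\alpha$, and (5.4) with $\rho=\alpha-h'$ gives

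$$\kappa h'\le\theta_r(\alpha)-\theta_r(\alpha-h')\le t_1-t\le kh+h^2.\tag{5.5}$$

Together with (5.3), this yields $\lambda\le\varepsilon/\kappa=o(1)$. From (5.1) and (5.3) we then get

$$1-o(1)\le\max\Big\{\frac\alpha{\rho_0},\ \Big(\frac\alpha{\rho_0}\Big)^{1-\beta}\Big(\frac{h'}h\Big)^\beta\Big\}.\tag{5.6}$$

*Step 4 : passage to the limit.* By (5.5), $h'/h$ is bounded. By (5.6), $\alpha$ is therefore bounded away from $0$, and so is $r>\alpha/a$. Put $\sigma=\alpha/r$. Along a subsequence of the integers $m$, we have $\sigma\to\bar\sigma\in[0,a]$ and $1/r\to\ell\in[0,+\infty[$.

Let $j\in[k_1,k_2]$. By (5.2), the right-hand side of (5.4) is at most $B(j)-j(\xi+\rho)+k_2\delta$. We add $j\rho$ to both sides, take the supremum over $\rho$, and use $\xi=h'-h-r\sigma$ and $t\ge-h^2$. This gives

$$rA_\sigma(j)\le B(j)+k_2(\delta+h)+h^2.$$

In the limit, $0\le A_{\bar\sigma}\le\ell B$ on $[k_1,k_2]$. Since $B(k)=B'_+(k)=0$, the right derivative of $A_{\bar\sigma}$ at $k$ vanishes, which means that $\bar\sigma=\sigma_0$. Taking $j=k_1$ and using (2.4), we find $\ell>0$ and

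$$\lim\alpha=\frac{\sigma_0}{\ell}\le\frac{\sigma_0B(k_1)}{A_{\sigma_0}(k_1)}<\rho_0.$$

Finally, $(\alpha-h')/r\to\sigma_0$ and $\theta'_-(\sigma_0)=k$. By convexity,

$$\theta_r(\alpha)-\theta_r(\alpha-h')\ge h'\,\theta'_+\Big(\frac{\alpha-h'}r\Big)\ge(k-o(1))\,h'.$$

So (5.5) gives $\limsup h'/h\le1$. The right-hand side of (5.6) thus has an upper limit less than $1$, a contradiction. □

**Corollary 5.4.** *Assume (S). Two normalized monotone norms $N,M$ give the same convergence of quasiconvex functions if and only if $N=M$ or both are differentiable at $(0,1)$.*

**Proof.** Sufficiency follows from Theorem 5.1. Conversely, if the convergences agree, then $\kappa(N)=\kappa(M)$ by Theorem 4.2. If this number is positive, Theorem 5.3 gives $N\succeq M$ and $M\succeq N$. We conclude by Theorem 3.3 and Corollary 3.4. □

Let us end with some examples.

1\) The norm $N_\infty$ gives the strongest of all these convergences, and no other normalized norm gives the same one. For convex functions, and for quasiconvex functions, $N$ gives the same convergence as $N_\infty$ exactly when it is differentiable at $(0,1)$. This follows from Theorems 4.2 and 5.1 and does not use (S).

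In a Hilbert space, $N_2$-convergence of convex functions is Mosco convergence [4]. So $N$-convergence of convex functions is Mosco convergence there exactly when $\kappa(N)=0$.

2\) Let $1<p<\infty$ and $1/p+1/q=1$. The function $g(k)=N_p'(k,1)=(1+k^q)^{1/q}$ satisfies

$$\frac{g''(k)}{g'(k)}=\frac{q-1}{k(1+k^q)},\qquad k>0.$$

For smooth functions with positive derivatives, $g_2$ is a convex function of $g_1$ if and only if $g_2''/g_2'\ge g_1''/g_1'$. For two different exponents, these quotients are in opposite orders near $0$ and near infinity. Furthermore, $g$ is not a function of $N_1'(k,1)=\max(k,1)$, and $\max(k,1)$ is not a convex function of $g$, because $1/g'$ is strictly decreasing. Hence the $N_p$-convergences, $1\le p<\infty$, are pairwise incomparable on lower semicontinuous functions.

By Corollary 3.5, for $1<p<\infty$ and $1\le r\le\infty$, the $N_r$-convergence of nonnegative functions forces the convergence of their Moreau envelopes of order $p$ exactly when $r\ge p$.

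For $c>0$, the $N_p$-convergence of $cf_n$ to $cf$ is the convergence of $f_n$ to $f$ for the norm $N_p(\rho,ct)$. The corresponding quotient is $(q-1)/\big(k(1+c^qk^q)\big)$. So multiplication by $c$ preserves $N_p$-convergence exactly when $c\le1$. In particular, even for the Hilbert norm on $\ell^2\times\mathbb R$, the epigraphs of $f_n$ may converge to that of $f$ while those of $2f_n$ do not converge to that of $2f$.

3\) The normalized norms $\frac12(N_1+N_p)$, $1<p\le\infty$, all have $\kappa=\frac12$. For convex functions they define a single convergence, strictly between those of $N_2$ and $N_1$. For quasiconvex functions on a space satisfying (S), they define pairwise distinct convergences.
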